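\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\hp}{\widehat p}
\newcommand{\hx}{\widehat x}
\newcommand{\tu}{\widetilde u}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumii}{{\rm(\alph{enumii})}}
\renewcommand{\labelenumii}{\theenumii}

\newtheorem{theorem}{Theorem}[section]
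\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Almost sure behavior of the forward-backward-forward splitting algorithm on possibly inconsistent inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We remove the assumption that a solution exists from V\~u's theorem on the stochastic variable metric forward-backward-forward algorithm. In every real separable Hilbert space, the iterates almost surely have an asymptotic velocity, given by the smallest vector in the closure of the range of the operator. This holds even for non-vanishing noise with only a first moment. In finite dimension, under V\~u's error conditions, the iterates either converge to a solution or tend to infinity. Examples show that this alternative can fail in infinite dimension and that the increments need not converge. We apply the results to inconsistent composite inclusions and minimization problems.
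\end{abstract}

{\bf Keywords:} monotone inclusion, operator splitting, forward-backward-forward algorithm, inconsistent problem, infeasibility detection, law of large numbers, primal-dual algorithm

{\bf Mathematics Subject Classifications (2020)}: 47H05, 47J25, 60F15, 90C25

\section{Introduction}

Tseng's forward-backward-forward method \cite{Tseng} looks for a zero of $A+B$, where $A$ is maximally monotone and $B$ is monotone and Lipschitzian. It underlies the primal-dual algorithms of \cite{BAC,CP}. V\~u \cite[Theorem~3.1]{Vu} proved its almost sure weak convergence with variable metrics and summable random errors. Later work treats square summable noise \cite{Bot,Cui} and, with modified iterations, non-vanishing noise and some nonmonotone problems \cite{AK,Pethick}. All of these results assume that a solution exists.

For the iterates of a nonexpansive operator $T$, the inconsistent case is well understood. Pazy \cite{Pazy} showed that $T^nx/n$ converges. If $T$ is averaged, the increments converge as well, and $\|T^nx\|\to+\infty$ when there is no fixed point \cite{BBR}; see \cite{Reich} for products of resolvents. This theory is the basis of infeasibility detection by the forward-backward method \cite{Moursi}, the alternating direction method of multipliers \cite{Banjac}, the primal-dual hybrid gradient method \cite{Applegate}, and accelerated or randomized coordinate fixed point iterations \cite{Paeng,Park}. It does not cover Tseng's method for nonlinear $B$, whose step need not be nonexpansive in any norm. For this method, the only general fact we know of in the inconsistent case is that exact iterates are unbounded, as for other proximal-type methods \cite{Rock,SS}.

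This note analyzes the algorithm of \cite{Vu}, with the same metrics and step sizes, without assuming that $\zer(A+B)\neq\varnothing$. To describe the result, take the identity metric. Let $t_n$ be the sum of the first $n$ step sizes, and let $v$ be the element of minimal norm of $\cran(A+B)$. We prove that
\[
x_n/t_n\to-v\quad\text{strongly, almost surely,}
\]
under the conditions on the noise that appear in Kolmogorov's strong law of large numbers. In finite dimension, under the error conditions of \cite{Vu} or weaker ones, we obtain a full trichotomy:
\begin{center}
\begin{tabular}{ll}
$0\in\ran(A+B)$: & $x_n$ converges to a solution;\\
$0\in\cran(A+B)\smallsetminus\ran(A+B)$: & $\|x_n\|\to+\infty$ and $x_n/t_n\to0$;\\
$0\notin\cran(A+B)$: & $x_n/t_n\to-v\neq0$.
\end{tabular}
\end{center}

Section~\ref{s:2} collects notation and three lemmas. Section~\ref{s:3} contains the main theorem, followed by two examples that mark its limits. Section~\ref{s:4} treats composite inclusions and minimization problems.

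\section{Notation, background and preliminary results}
\label{s:2}

The spaces $\HH$, $\GG$, and $\KK$ are real separable Hilbert spaces. Weak and strong convergence are written $\rightharpoonup$ and $\to$. For $\alpha>0$, $\mathcal P_\alpha(\KK)$ is the set of bounded self-adjoint operators $V\succcurlyeq\alpha\Id$. For such $V$, we put $\scal{x}{y}_V=\scal{Vx}{y}$ and $\|x\|_V^2=\scal{Vx}{x}$. For a set-valued operator $M$, the symbols $\gra M$, $\zer M$, $\ran M$, and $\cran M$ stand for its graph, its zeros, its range, and the closure of its range, and $J_M=(\Id+M)^{-1}$. The operator $M$ is demiregular at $x$ if $(x_n,u_n)\in\gra M$, $x_n\rightharpoonup x$, and $u_n\to u\in Mx$ imply $x_n\to x$. Random vectors are defined on a probability space $(\Omega,\FF,\mathsf P)$ with a filtration $(\FF_n)_{n\in\NN}$.

\begin{lemma}[{\cite[Chapters~20--24]{BC}}]
\label{l:1}
Let $M\colon\KK\to2^\KK$ be maximally monotone. Then $\cran M$ is convex, and $\gra M$ is sequentially closed in $\KK^{\rm weak}\times\KK^{\rm strong}$. If $B\colon\KK\to\KK$ is monotone and Lipschitzian, then $M+B$ is maximally monotone. If $V\in\mathcal P_\alpha(\KK)$, then $VM$ is maximally monotone for $\scal{\cdot}{\cdot}_{V^{-1}}$, so $J_{VM}$ is defined on $\KK$ and is nonexpansive for $\|\cdot\|_{V^{-1}}$.
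\end{lemma}

The next lemma is a form of \cite[Lemma~2.3]{CV}.

\begin{lemma}
\label{l:2}
Let $(\eta_n)_{n\in\NN}$ be a summable sequence in $[0,+\infty[$, and let $(U_n)_{n\in\NN}$ be a sequence in $\mathcal P_\alpha(\KK)$ such that
\begin{equation}
\label{e:metric}
\mu=\sup_{n\in\NN}\|U_n\|<+\infty\quad\text{and}\quad(\forall n\in\NN)\;\;(1+\eta_n)U_{n+1}\succcurlyeq U_n.
\end{equation}
Set $\kappa_n=\prod_{k\geq n}(1+\eta_k)$ and $W_n=\kappa_nU_n^{-1}$. Then $W_n\succcurlyeq W_{n+1}\succcurlyeq\mu^{-1}\Id$. The sequences $(W_n)$ and $(U_n^{-1})$ converge pointwise to an operator $W\in\mathcal P_{1/\mu}(\KK)$, and $U_n\to U=W^{-1}$ pointwise. If $\dim\KK<+\infty$, then $\sum_n\|W_n-W_{n+1}\|$ and $\sum_n\|U_{n+1}-U_n\|$ are finite.
\end{lemma}

\begin{proof}
Inversion reverses the order, which gives the inequalities. A decreasing sequence of positive operators converges pointwise, $\kappa_n\downarrow1$, and $W_n^{-1}-W^{-1}=W_n^{-1}(W-W_n)W^{-1}$. In finite dimension, $\sum_n\|W_n-W_{n+1}\|\leq\operatorname{tr}W_0$, and inversion is Lipschitzian on $\mathcal P_{1/\mu}(\KK)$.
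\end{proof}

\begin{lemma}
\label{l:3}
Let $\theta\geq0$. For every $n\in\NN$, let $h_n$ be an $\FF_n$-measurable random vector, and let $\xi_n$ be a square integrable $\FF_{n+1}$-measurable random vector with $\E[\xi_n|\FF_n]=0$. Suppose that $\sum_n(n+1)^{-2\theta}\E[\|\xi_n\|^2|\FF_n]<+\infty$ a.s., and set $H_N=1+\max_{n<N}\|h_n\|$. Then the following hold a.s.
\begin{enumerate}
\item If $\theta>0$, then $\sum_{n<N}\|\xi_n\|^2=o(N^{2\theta})$ and $\sum_{n<N}\scal{h_n}{\xi_n}=o(N^\theta H_N)$.
\item If $\theta=0$, then $\sum_n\|\xi_n\|^2$ and $\sum_n\xi_n$ converge, and $\sum_{n<N}\scal{h_n}{\xi_n}=O(H_N)$. The last series converges whenever $(h_n)$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(X_n)$ be any nonnegative random variables. The event $\Omega_{n,K}=\{\sum_{k\leq n}\E[X_k|\FF_k]\leq K\}$ is in $\FF_n$, so $\E\sum_n1_{\Omega_{n,K}}X_n\leq K$. Letting $K\to+\infty$ gives
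\begin{equation}
\label{e:stop}
\sum_{n}\E[X_n|\FF_n]<+\infty\ \text{a.s.}\quad\Rightarrow\quad\sum_nX_n<+\infty\ \text{a.s.}
\end{equation}
Take $X_n=(n+1)^{-2\theta}\|\xi_n\|^2$. After their terms are multiplied by $1_{\Omega_{n,K}}$, the series $\sum_n(n+1)^{-\theta}\xi_n$ and $\sum_n(n+1)^{-\theta}H_{n+1}^{-1}\scal{h_n}{\xi_n}$ become $L^2$-bounded martingales. Hence both converge a.s. Now (i) follows from Kronecker's lemma, and (ii) from summation by parts and Abel's test, because $(H_n)$ is nondecreasing.
\end{proof}

\section{The stochastic forward-backward-forward algorithm without solvability}
\label{s:3}

The algorithm involves a starting point $x_0$ and errors $a_n,b_n,c_n$, all $\KK$-valued random vectors. We assume that $x_0$ is $\FF_0$-measurable, that $a_n$ is $\FF_n$-measurable, and that $b_n$ and $c_n$ are $\FF_{n+1}$-measurable.

For $\theta\in\left]0,1\right]$, we say that $(\mathrm N_\theta)$ holds if $c_n=c_n'+c_n''$, where $c_n'$ is square integrable and $\FF_{n+1}$-measurable, $\E[c_n'|\FF_n]=0$, and, almost surely,
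\begin{equation}
\label{e:noise}
\sum_{n<N}\|a_n\|^2=o(N^{2\theta}),\qquad
\sum_{n<N}\big(\|b_n\|+\|c_n''\|\big)=o(N^\theta),\qquad
\sum_{n\in\NN}\frac{\E[\|c_n'\|^2|\FF_n]}{(n+1)^{2\theta}}<+\infty.
\end{equation}
Condition $(\mathrm N_0)$ asks that all three series converge a.s., with $\theta=0$ in the third. These conditions become weaker as $\theta$ increases. The errors in \cite{Vu} satisfy $(\mathrm N_0)$; see Remark~\ref{r:1}.

\begin{theorem}
\label{t:1}
Let $(U_n)_{n\in\NN}$, $\mu$, and $U$ be as in Lemma~\ref{l:2}. Let $A\colon\KK\to2^\KK$ be maximally monotone, let $\beta>0$, and let $B\colon\KK\to\KK$ be monotone and $\beta$-Lipschitzian. Take $\varepsilon\in\left]0,1/(\beta\mu+1)\right[$ and step sizes $\gamma_n\in[\varepsilon,(1-\varepsilon)/(\beta\mu)]$, and iterate
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nU_n(Bx_n+a_n)\\
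p_n=J_{\gamma_nU_nA}y_n+b_n\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n)\\
x_{n+1}=x_n-y_n+q_n.
\end{array}
\right.
\end{equation}
Set $t_n=\sum_{k<n}\gamma_k$, $\overline\gamma=\sup_n\gamma_n$, and $\sigma=\beta\mu\overline\gamma<1$. Let $v$ be the minimizer of $\|\cdot\|_U$ over $\cran(A+B)$. Then the following hold a.s.
\begin{enumerate}
\item\label{t:i} Under $(\mathrm N_1)$, $x_n/t_n\to-Uv$.
\item\label{t:ii} Under $(\mathrm N_\theta)$ with $\theta\in\left]0,1\right]$, if $U_n\equiv U$ and $v\in\ran(A+B)$, then $\|x_n+t_nUv\|=O(\sqrt n)+o(n^\theta)$.
\item\label{t:iii} Under $(\mathrm N_{1/2})$, if $\sum_n\|U_{n+1}-U_n\|<+\infty$, then
\begin{equation}
\label{e:ms}
\varlimsup_{N\to+\infty}\bigg(\frac1N\sum_{n<N}\|x_n-x_{n+1}-\gamma_nUv\|_{U^{-1}}^2\bigg)^{1/2}
\leq\frac{2\sigma\overline\gamma}{1-\sigma}\|v\|_U.
\end{equation}
If moreover $\zer(A+B)=\varnothing$, then $\{n\in\NN\mid\|x_n\|\leq R\}$ has density zero for every $R>0$.
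\item\label{t:iv} Under $(\mathrm N_0)$:
\begin{enumerate}
\item\label{t:a} If $\zer(A+B)\neq\varnothing$, then $\sum_n(\|x_n-p_n\|^2+\|y_n-q_n\|^2)<+\infty$, and $(x_n)$ converges weakly to a $\zer(A+B)$-valued random vector $\overline x$. The convergence is strong if $A+B$ is demiregular at $\overline x$.
\item\label{t:b} If $\zer(A+B)=\varnothing$, then $(x_n)$ is unbounded.
\item\label{t:c} If $\zer(A+B)=\varnothing$ and $\dim\KK<+\infty$, then $\|x_n\|\to+\infty$. More precisely,
$\varliminf_n\|x_n\|/\max_{k\leq n}\|x_k\|>0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Set $M=A+B$. By Lemma~\ref{l:1}, $M$ is maximally monotone, $v$ is well defined, and
\begin{equation}
\label{e:v}
(\forall u\in\cran M)\quad\scal{Uv}{u-v}\geq0.
\end{equation}
Let $\kappa_n$, $W_n$, and $W$ be as in Lemma~\ref{l:2}, and write $\scal{\cdot}{\cdot}_n$ and $\|\cdot\|_n$ for the scalar product and the norm of $W_n$. These norms decrease with $n$ and are uniformly equivalent to $\|\cdot\|$. The letter $C$ denotes deterministic constants that depend only on the operators and the parameters.

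We first write each step as a proximal step with a relative error, as in \cite{SS}. Put
\begin{equation}
\begin{cases}
\hp_n=J_{\gamma_nU_nA}y_n\\
u_n=\gamma_n^{-1}U_n^{-1}(y_n-\hp_n)+B\hp_n\\
r_n=\gamma_nU_nu_n
\end{cases}
\quad\text{and}\quad
\begin{cases}
d_n=x_n-\hp_n\\
\hx_n=x_n-r_n\\
e_n=b_n-\gamma_nU_n(Bp_n-B\hp_n+c_n).
\end{cases}
\end{equation}
Then $\hx_n$ is $\FF_n$-measurable, and
\begin{equation}
\label{e:basic}
u_n\in M\hp_n,\qquad x_{n+1}=\hx_n+e_n,\qquad
\|e_n+\gamma_nU_nc_n'\|\leq C(\|b_n\|+\|c_n''\|).
\end{equation}
Moreover, $d_n-r_n=\gamma_nU_n(Bx_n-B\hp_n+a_n)$. Since $\|U_nx\|_n^2\leq\kappa_n\mu\|x\|^2$ and $\kappa_n\|x\|^2\leq\mu\|x\|_n^2$ for all $x$, we get
\begin{equation}
\label{e:rel}
\|d_n-r_n\|_n\leq\sigma\|d_n\|_n+C\|a_n\|.
\end{equation}
As $\sigma<1$, Young's inequality provides a constant $c>0$ such that
\begin{equation}
\label{e:coer}
(\forall s\in\KK)\quad\|d_n-s\|_n^2-\|d_n-r_n\|_n^2\geq c\|d_n\|^2-C(\|s\|^2+\|a_n\|^2).
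\end{equation}

Since there may be no solution to measure distances from, we use a moving point. Given a sequence $(z_n)_{n\geq m}$ in $\KK$, set $s_n=z_n-z_{n+1}$ and
\begin{equation}
\label{e:Gamma}
\Gamma_n=\|d_n-s_n\|_n^2-\|d_n-r_n\|_n^2+2\scal{\hp_n-z_{n+1}}{r_n-s_n}_n.
\end{equation}
We have $x_n-z_n=(\hp_n-z_{n+1})+(d_n-s_n)$ and $\hx_n-z_{n+1}=(\hp_n-z_{n+1})+(d_n-r_n)$. Hence $\|\hx_n-z_{n+1}\|_n^2=\|x_n-z_n\|_n^2-\Gamma_n$, and
\begin{equation}
\label{e:step}
\|x_{n+1}-z_{n+1}\|_{n+1}^2+\Gamma_n\leq\|x_n-z_n\|_n^2+2\scal{\hx_n-z_{n+1}}{e_n}_n+\|e_n\|_n^2.
\end{equation}
Suppose that $(z_n)$ is deterministic and that $(\mathrm N_\theta)$ holds with $\theta>0$. Put $D_N=\max_{m\leq n\leq N}\|x_n-z_n\|$. Apply Lemma~\ref{l:3} to $\xi_n=-\gamma_nU_nc_n'$ and $h_n=W_n(\hx_n-z_{n+1})$, with $h_n=0$ for $n<m$. By \eqref{e:basic}, $\sum_{n<N}\|e_n-\xi_n\|=o(N^\theta)$, $\sum_{n<N}\|e_n\|^2=o(N^{2\theta})$, and $\|h_n\|\leq C(D_N+\|e_n\|)$ for $n<N$. Summing \eqref{e:step} therefore gives
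\begin{equation}
\label{e:master}
\max_{m\leq k\leq N}\bigg(\|x_k-z_k\|_k^2+\sum_{n=m}^{k-1}\Gamma_n\bigg)\leq o(N^\theta)(D_N+N^\theta)\quad\text{a.s.}
\end{equation}
We shall use \eqref{e:master} for only countably many sequences $(z_n)$.

\ref{t:i}: Choose $(z_0,w)\in\gra M$ with $\delta=\|w-v\|\leq1$, and set $z_n=z_0-t_nUv$. Thus $m=0$ and $s_n=\gamma_nUv$. The monotonicity of $M$ and \eqref{e:v} yield
\[
\scal{\hp_n-z_{n+1}}{u_n-w}\geq t_{n+1}\scal{Uv}{u_n-w}\geq t_{n+1}\scal{Uv}{v-w}\geq-C\delta(n+1).
\]
Put $\delta_n=\|w-U_n^{-1}Uv\|$. Then $\delta_n\leq C$, $\delta_n\to\delta$, and
\begin{align*}
\scal{\hp_n-z_{n+1}}{r_n-s_n}_n
&=\kappa_n\gamma_n\scal{\hp_n-z_{n+1}}{u_n-U_n^{-1}Uv}\\
&\geq-C\delta(n+1)-C\delta_n\big(\|x_n-z_n\|+\|d_n\|+1\big).
\end{align*}
Using \eqref{e:coer} to absorb the term in $\|d_n\|$, we obtain
\[
\Gamma_n\geq-C\big(1+\|a_n\|^2+\delta(n+1)+\delta_n\|x_n-z_n\|\big),
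\]
where $C$ does not depend on $(z_0,w)$. By \eqref{e:master} and \eqref{e:noise},
\begin{equation}
\label{e:DN}
D_N^2\leq C\bigg(N+\delta N^2+D_N\sum_{n<N}\delta_n\bigg)+o(N^\theta)(D_N+N^\theta).
\end{equation}
For $\theta=1$, this reads $(D_N/N)^2\leq(C\delta+o(1))(1+D_N/N)$. Consequently
$\varlimsup_N\|x_N+t_NUv\|/N\leq C\sqrt\delta$. Since $v\in\cran M$, we can let $\delta\to0$ along a sequence. Finally, $t_N\geq\varepsilon N$.

\ref{t:ii}: Take $w=v$ above. Then $\delta=\delta_n=0$, and the claim follows from \eqref{e:DN}.

\ref{t:iii}: This time the moving point is an exact proximal sequence. Choose $m\geq1$ and $(z_m,w_{m-1})\in\gra M$, and set $z_{n+1}=J_{\gamma_nU_nM}z_n$ for $n\geq m$. Then $s_n=\gamma_nU_nw_n$ with $w_n\in Mz_{n+1}$, so the last term of \eqref{e:Gamma} is nonnegative. Monotonicity also gives $\scal{U_nw_n}{w_{n-1}-w_n}\geq0$, whence $\|w_n\|_{U_n}\leq\|w_{n-1}\|_{U_n}$. By induction,
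\[
(\forall n\geq m)\quad\|w_n\|_{U_n}^2\leq\|w_{m-1}\|_{U_m}^2\prod_{k\geq m}\big(1+\alpha^{-1}\|U_{k+1}-U_k\|\big).
\]
Furthermore, $\|U_n-U\|\to0$, and \eqref{e:v} implies $\|w_n-v\|_U^2\leq\|w_n\|_U^2-\|v\|_U^2$. Given $\delta\in\left]0,1\right]$, we may thus take $m$ so large, and $w_{m-1}$ so close to $v$, that
\begin{equation}
\label{e:close}
(\forall n\geq m)\quad\|s_n-\gamma_nUv\|_n\leq\delta.
\end{equation}
By \eqref{e:coer}, $\Gamma_n\geq c\|d_n\|^2-C(1+\|a_n\|^2)$. So \eqref{e:master} with $\theta=1/2$ gives first $D_N=O(\sqrt N)$, and then
\[
\sum_{n=m}^{N-1}\|d_n\|^2=O(N)\quad\text{and}\quad
\sum_{n=m}^{N-1}\|d_n-s_n\|_n^2\leq\sum_{n=m}^{N-1}\|d_n-r_n\|_n^2+o(N).
\]
For a sequence $h=(h_n)$, put $[h]=\varlimsup_N(N^{-1}\sum_{n<N}\|h_n\|_n^2)^{1/2}$. This quantity is subadditive and does not depend on any finite number of terms, and $[a]=[e]=0$. By \eqref{e:rel},
\[
[d-s]\leq[d-r]\leq\sigma[d]<+\infty.
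\]
Hence $[d]\leq[s]/(1-\sigma)$ and $[r-s]\leq2\sigma[s]/(1-\sigma)$. By \eqref{e:close}, $[s]\leq\overline\gamma\|v\|_U+\delta$. Since $x_n-x_{n+1}=r_n-e_n$ and $\|\cdot\|_{U^{-1}}\leq\|\cdot\|_n$, letting $\delta\to0$ proves \eqref{e:ms}.

Now let $\zer M=\varnothing$. If $v\neq0$, then $\|x_n\|\to+\infty$ by \ref{t:i}. If $v=0$, the above bounds give $[d]=[u]=0$. By weak compactness and Lemma~\ref{l:1},
\[
\inf\big\{\|x-p\|^2+\|u\|^2\;\big|\;\|x\|\leq R,\ (p,u)\in\gra M\big\}>0.
\]
Therefore only $o(N)$ indices $n<N$ can satisfy $\|x_n\|\leq R$.

\ref{t:iv}: Put $R_N=1+\max_{n\leq N}\|x_n\|$. By \eqref{e:basic} and Lemma~\ref{l:3}(ii), almost every sample point has the following properties. The series $\sum_n\|a_n\|^2$, $\sum_n\|e_n\|^2$, and $\sum_nW_ne_n$ converge. In addition, $\sum_{n<N}\scal{\hx_n}{e_n}_n=O(R_N)$, and this series converges if $(x_n)$ is bounded. Fix such a sample point for the rest of the proof.

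Summing \eqref{e:step} with $z_n\equiv z$ and using \eqref{e:coer}, we find $K<+\infty$ such that, for all $N\in\NN$ and all $z\in\KK$ simultaneously,
\begin{equation}
\label{e:fejer}
\|x_N-z\|_N^2+\sum_{n<N}\big(c\|d_n\|^2+2\kappa_n\gamma_n\scal{\hp_n-z}{u_n}\big)\leq\|x_0-z\|_0^2+K(R_N+\|z\|).
\end{equation}

\ref{t:a}: Let $z\in\zer M$. Then $\scal{\hp_n-z}{u_n}\geq0$, so \eqref{e:fejer} gives $R_N^2=O(R_N)$. Thus $(x_n)$ is bounded and $\sum_n\|d_n\|^2<+\infty$. By \eqref{e:rel}, $\sum_n\|u_n\|^2<+\infty$. The summability claim follows, since $x_n-p_n=d_n-b_n$ and $y_n-q_n=r_n-e_n$. By Lemma~\ref{l:1}, every weak sequential cluster point of $(x_n)$ lies in $\zer M$.

By \eqref{e:step} and \eqref{e:coer}, the increments of $\|x_n-z\|_n^2$ are bounded above by the terms of a convergent series. Hence $\|x_n-z\|_n^2$ converges for every $z\in\zer M$. If $z$ and $z'$ are weak sequential cluster points, subtraction shows that $\scal{x_n}{W(z-z')}$ converges. Therefore $\scal{z-z'}{W(z-z')}=0$ and $z=z'$. So $x_n\rightharpoonup\overline x\in\zer M$, and $\overline x$ is measurable because $\KK$ is separable. The last claim follows from $\hp_n\rightharpoonup\overline x$, $u_n\to0$, and $d_n\to0$.

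\ref{t:b}: Suppose that $(x_n)$ is bounded. Then $(y_n)$ is bounded. So is $(\hp_n)$, because the resolvents $J_{\gamma_nU_nA}$ are uniformly Lipschitzian and, for a fixed $(p,u)\in\gra A$, they map $p+\gamma_nU_nu$ to $p$. The averages of $(\hp_n)_{n<N}$ with weights $\kappa_n\gamma_n$ thus have a weak sequential cluster point $\overline p$. For every $(z,w)\in\gra M$, monotonicity and \eqref{e:fejer} show that $\sum_{n<N}\kappa_n\gamma_n\scal{\hp_n-z}{w}$ is bounded above. Hence $\scal{\overline p-z}{w}\leq0$. By maximality, $0\in M\overline p$.

\ref{t:c}: By \ref{t:b}, $R_N\to+\infty$. Suppose that $\|x_N\|=o(R_N)$ as $N\to+\infty$ in some infinite set of integers. From now on, $N$ ranges over this set. We shall construct a point $z$ with $\|z\|=o(R_N)$ that can replace a solution in \eqref{e:fejer} up to time $N$.

Summation by parts gives
\[
W_nx_n=W_0x_0-\sum_{k<n}\kappa_k\gamma_ku_k+\sum_{k<n}W_ke_k-\sum_{k<n}(W_k-W_{k+1})x_{k+1}.
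\]
Put $\tu_n=Uu_n$. Since $\sum_k\|W_k-W_{k+1}\|<+\infty$, $\|W_n-W\|\to0$, and $R_N\to+\infty$, it follows that
\begin{equation}
\label{e:sum}
\max_{n\leq N}\bigg\|x_n+\sum_{k<n}\kappa_k\gamma_k\tu_k\bigg\|=o(R_N).
\end{equation}
We work with $\scal{\cdot}{\cdot}_W$, for which $\scal{x}{\tu_n}_W=\scal{x}{u_n}$. The set
\[
S=\bigg\{x\in\KK\;\bigg|\;\sum_{n<N}|\scal{x}{u_n}|=o(R_N)\bigg\}
\]
is a linear subspace. Let $L$ be its orthogonal complement, and let $P$ and $Q$ be the orthogonal projectors onto $L$ and $S$. Put $\chi_n=\|Q\tu_n\|_W$. Using a basis of $S$ and then \eqref{e:sum}, we see that
\begin{equation}
\label{e:Delta}
\Delta_N=1+\sum_{n<N}\chi_n+\max_{n\leq N}\|Qx_n\|_W=o(R_N).
\end{equation}
Suppose that $x\in L$ satisfies $\scal{x}{u_n}\leq0$ for all $n$. Then \eqref{e:sum} with $n=N$, together with $\|x_N\|=o(R_N)$, shows that $x\in S$, so $x=0$. By compactness of the unit sphere of $L$, there are $n_0\in\NN$ and $\rho>0$ such that
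\begin{equation}
\label{e:span}
(\forall x\in L)\quad\max_{n\leq n_0}\scal{x}{u_n}\geq\rho\|x\|.
\end{equation}

Fix $\tau>0$ with $4\kappa_0\overline\gamma\tau\|W\|\leq c$. Given $N>n_0$, set
\[
\zeta_n=\tau\|d_n\|_W^2+(2+\tau^{-1})\Delta_N\chi_n\qquad(n<N).
\]
For $n<N$, we have $\|Q\hp_n\|_W\leq\Delta_N+\|d_n\|_W$ and $\chi_n\leq\Delta_N$. The monotonicity of $M$ and Young's inequality give, for $n,k<N$,
\begin{equation}
\label{e:almost}
\scal{P\hp_n-P\hp_k}{P\tu_n-P\tu_k}_W\geq-\big(2\Delta_N+\|d_n\|_W+\|d_k\|_W\big)(\chi_n+\chi_k)\geq-\zeta_n-\zeta_k.
\end{equation}
We claim that some $z\in L$ satisfies
\begin{equation}
\label{e:minty}
(\forall n<N)\quad\scal{z}{P\tu_n}_W\leq\scal{P\hp_n}{P\tu_n}_W+\zeta_n.
\end{equation}
Otherwise, Farkas' lemma provides $\lambda_n\geq0$ with $\sum_n\lambda_n=1$, $\sum_n\lambda_nP\tu_n=0$, and
\[
\sum_n\lambda_n\big(\scal{P\hp_n}{P\tu_n}_W+\zeta_n\big)<0.
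\]
But multiplying \eqref{e:almost} by $\lambda_n\lambda_k$ and summing shows that this sum is nonnegative. This proves the claim.

By \eqref{e:span} and \eqref{e:minty}, $\|z\|=O(\Delta_N)$. Since $\scal{Q\hp_n}{\tu_n}_W\geq-(\Delta_N+\|d_n\|_W)\chi_n\geq-\zeta_n$, we also deduce from \eqref{e:minty} that $\scal{\hp_n-z}{u_n}\geq-2\zeta_n$ for $n<N$. Insert this in \eqref{e:fejer} at each index $k\leq N$. By the choice of $\tau$, the terms in $d_n$ can be dropped, and $\sum_{n<N}\chi_n\leq\Delta_N$. We obtain
\[
\max_{k\leq N}\|x_k-z\|^2=O(\Delta_N^2+R_N).
\]
By \eqref{e:Delta}, this means $R_N^2=o(R_N^2)$, a contradiction.
\end{proof}

The first two assertions require neither vanishing noise nor vanishing step sizes.

\begin{corollary}
\label{c:1}
In Theorem~\ref{t:1}, let $U_n\equiv\Id$ and $b_n\equiv0$.
\begin{enumerate}
\item Suppose that the $a_n$ are identically distributed and integrable, and that the $c_n$ are identically distributed, integrable, and centered, with $c_n$ independent of $\FF_n$. Then $(\mathrm N_1)$ holds, and $x_n/t_n\to-v$ a.s.
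\item Suppose that $\E[c_n|\FF_n]=0$ and $\sup_n\E[\|a_n\|^2+\|c_n\|^2]<+\infty$. Then $x_n/t_n\to-v$ a.s. If $v\in\ran(A+B)$, then $\|x_n/t_n+v\|=o(n^{-1/2+\delta})$ a.s.\ for every $\delta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): We use Kolmogorov's truncation. Let $c_n'$ be $c_n1_{\{\|c_n\|\leq n+1\}}$ minus its mean. Then
\[
\sum_n\frac{\E[\|c_n'\|^2|\FF_n]}{(n+1)^2}\leq\sum_n\frac{\E[\|c_0\|^21_{\{\|c_0\|\leq n+1\}}]}{(n+1)^2}\leq2\E\|c_0\|.
\]
By the Borel--Cantelli lemma and dominated convergence, $c_n-c_n'\to0$ a.s. The same truncation shows that $\sum_n\|a_n\|^2/(n+1)^2<+\infty$ a.s. Kronecker's lemma now gives $(\mathrm N_1)$.

(ii): Take $c_n'=c_n$. By Kronecker's lemma, $(\mathrm N_\theta)$ holds for every $\theta\in\left]1/2,1\right]$.
\end{proof}

\begin{remark}
\label{r:1}
We compare the above with earlier work.
\begin{enumerate}
\item Theorem~\ref{t:1} contains \cite[Theorem~3.1]{Vu}. There, $\sum_n\sqrt{\E[\|a_n\|^2|\FF_n]}<+\infty$ a.s., and likewise for $b_n$ and $c_n$. By \eqref{e:stop}, these errors are a.s.\ absolutely summable. So $(\mathrm N_0)$ holds for the constant filtration $\FF$, with $c_n'=0$. The point $\widetilde p_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_nBx_n)$ is a function of $x_n$ and satisfies $\|\widetilde p_n-p_n\|\leq C(\|a_n\|+\|b_n\|)$ and
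\[
\|x_n-p_n\|+\|y_n-q_n\|\leq C\big(\|x_n-\widetilde p_n\|+\|a_n\|+\|b_n\|+\|c_n\|\big).
\]
Hence \ref{t:a} also gives the weak convergence of $\widetilde p_n$ and the conditional sums stated in \cite{Vu}. Assertion \ref{t:a} is close to \cite{Bot,Cui}, and \ref{t:b} adapts a classical argument. The new assertions are \ref{t:i}--\ref{t:iii} and \ref{t:c}.
\item If $v\neq0$, the limit in \ref{t:i} certifies inconsistency: by \eqref{e:v}, $\scal{Uv}{u}\geq\|v\|_U^2>0$ for every $u\in\ran(A+B)$.
\item If $A=B=0$ and $\gamma_n\equiv\gamma$ in Corollary~\ref{c:1}, then $x_n=x_0-\gamma\sum_{k<n}c_k$. So the integrability of $c_n$ in (i) is necessary, and the exponent $1/2$ in (ii) cannot be increased.
\item Comparison with exact proximal trajectories is a classical technique; see \cite{PS}. The construction of $z$ in \eqref{e:minty} is a perturbed form of the finite extension argument behind the Debrunner--Flor theorem \cite{DF}.
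\end{enumerate}
\end{remark}

For averaged operators, the increments themselves converge \cite{BBR}. The first example shows that this fails for Tseng's method, however small $\gamma_n\beta$ is. In particular, the right-hand side of \eqref{e:ms} cannot be replaced by $0$.

\begin{example}
\label{ex:1}
Let $\beta\in\left]0,1\right[$, $\KK=\RR^4$, $U_n\equiv\Id$, and $\gamma_n\equiv1$, and let all errors vanish. There exist $A$ and $B$ as in Theorem~\ref{t:1}, and $x_0\in\KK$, such that $\|x_n-x_{n+1}-v\|$ is a positive constant.
\end{example}

\begin{proof}
Identify $\KK$ with $\CC^2$. For small $\rho>0$, set $\lambda=1-\rho/(1+\rho^2)$ and $\tau=\sqrt{2\rho/\lambda-\rho^2}$. Then $\omega=1-\lambda(\rho+\mathrm i\tau)$ satisfies $|\omega|=1$ and $\omega\neq1$. Put $\varphi(s)=\tau$ for $s\leq1$ and $\varphi(s)=\max\{0,\tau-2\rho\log s\}$ for $s>1$. Thus $\varphi$ vanishes beyond $R=e^{\tau/(2\rho)}$.

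Define $G\xi=(\rho+\mathrm i\varphi(|\xi|))\xi$. Away from two circles, the derivative of $G$ in the polar frame at radius $s$ is
\[
\begin{pmatrix}\rho&-\varphi(s)\\ \varphi(s)+s\varphi'(s)&\rho\end{pmatrix},\qquad|s\varphi'(s)|\leq2\rho.
\]
So $G$ is monotone and $(3\rho+\tau)$-Lipschitzian. For $\nu>0$, set
\[
A(\zeta,\xi)=(\nu+\rho\xi,-\rho\zeta)\quad\text{and}\quad B(\zeta,\xi)=(-\rho\xi,\rho\zeta+G\xi).
\]
Both operators are maximally monotone, and $B$ is $\beta$-Lipschitzian if $\rho$ is small. Since $(A+B)(\zeta,\xi)=(\nu,G\xi)$, we have $v=(\nu,0)$.

Write $x_n=(\zeta,\xi)$ and $p_n=(\zeta',\xi')$. The relations $x_n-p_n=Bx_n+Ap_n$ and $x_{n+1}=x_n-(A+B)p_n$ give
\[
(1+\rho^2)(\xi-\xi')=\rho\nu+G\xi\quad\text{and}\quad x_{n+1}=(\zeta-\nu,\xi-G\xi').
\]
Choose $\nu$ so that $\xi^*=\rho\nu/(\lambda(1+\rho^2))\geq R+1$. If $|\xi-\xi^*|\leq1$, then $G\xi=\rho\xi$, $\xi'=\lambda(\xi-\xi^*)$, and $\xi-G\xi'-\xi^*=\omega(\xi-\xi^*)$. Hence $x_0=(0,\xi^*+1)$ produces $x_n=(-n\nu,\xi^*+\omega^n)$, and $\|x_n-x_{n+1}-v\|=|1-\omega|$.
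\end{proof}

A slightly larger $\tau$ in this construction gives $|\omega|>1$. The step is then nonexpansive for no norm, so Theorem~\ref{t:1}\ref{t:i} is outside the scope of Pazy's theorem even without errors.

The second example shows that finite dimension is needed in Theorem~\ref{t:1}\ref{t:c}. It uses ever slower rotations, an idea of Edelstein \cite{Edel}.

\begin{example}
\label{ex:2}
Let $\KK=\ell^2$, $B=0$, $\gamma_n\equiv1$, and $x_0=0$, and let all errors vanish. There exist $A$ and $(U_n)$ satisfying the hypotheses of Theorem~\ref{t:1} such that $\zer A=\varnothing$, $\varliminf\|x_n\|=0$, and $\varlimsup\|x_n\|=+\infty$.
\end{example}

\begin{proof}
Here $\beta$ can be taken arbitrarily small, and \eqref{e:algo} reads $x_{n+1}=J_{U_nA}x_n$.

We first build one block. Given $\delta\in\left]0,1\right]$ and $H>0$, we construct a Euclidean space $\GG$, a maximally monotone operator $F$ on $\GG$, an integer $N\geq H$, and metrics $\Id\preccurlyeq V_n\preccurlyeq V_{n+1}\preccurlyeq53\Id$ with the following properties. The operator $F$ has a zero, $F0$ contains a vector of norm $\delta$, and the sequence $\xi_0=0$, $\xi_{n+1}=J_{V_nF}\xi_n$ satisfies
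\begin{equation}
\label{e:block}
\|\xi_n\|\leq n\delta\ \text{ for }n\leq H,\qquad\|\xi_N\|\geq H,\qquad\|\xi_{N+1}\|\leq5\delta.
\end{equation}
Choose $m\geq1$ with $18\cdot2^m\delta>H$. Let $\GG=\CC\times\RR^m$, with points $(\zeta,s_1,\dots,s_m)$, and put $s_0=\operatorname{Re}\zeta$. For $\tau\geq0$, let
\[
F_\tau(\zeta,s_1,\dots,s_m)=\{\delta+\mathrm i\tau\zeta\}\times\prod_{k=1}^m2^k\delta\,\partial|\cdot|(s_k),
\qquad\text{and let}\quad Q=\begin{pmatrix}28&-5\\-5&2\end{pmatrix}.
\]
For $0\leq k<m$, let $Q_k$ act as $53$ on $s_0,\dots,s_{k-1}$, as $Q$ on $(s_k,s_{k+1})$, and as $1$ on the other coordinates. Let $Q_m$ act as $53$ on $s_0,\dots,s_{m-1}$, as $18$ on $s_m$, and as $1$ on $\operatorname{Im}\zeta$. Since $\operatorname{diag}(3,1)\preccurlyeq Q\preccurlyeq\operatorname{diag}(53,3)$, we have $\Id\preccurlyeq Q_0\preccurlyeq\dots\preccurlyeq Q_m\preccurlyeq53\Id$.

Consider the schedule whose phase $k$, for $k=0,\dots,m$, uses the metric $Q_k$ for $36^{m-k}$ steps. Apply it to $F_0$, starting from $(\zeta,0,\dots,0)$. Because $Q(1,2)=(18,-1)$, each step of phase $k<m$ adds $2^k\delta(-18,1)$ to $(s_k,s_{k+1})$. The other coordinates among $s_1,\dots,s_m$ stay at $0$. Thus phase $k\geq1$ begins with $s_k=36^{m-k}\cdot18\cdot2^k\delta$ and ends with $s_k=0$. In particular, the very last step takes $s_m$ from $18\cdot2^m\delta$ to $0$. The schedule ends at $(\zeta-K\delta,0,\dots,0)$, for an integer $K$ independent of $\zeta$.

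Now let $\tau>0$, so that $F=F_\tau$ has the zero $(\mathrm i\delta/\tau,0,\dots,0)$. Starting from $0$, perform $n_\tau=\lfloor2\pi/\tau\rfloor-K$ steps with the identity metric. The coordinates $s_1,\dots,s_m$ stay at $0$, and $\zeta$ becomes
\[
\frac{\mathrm i\delta}{\tau}\big(1-(1+\mathrm i\tau)^{-n_\tau}\big)=(K+f_\tau+\mathrm i\pi)\delta+O(\tau),
\]
where $f_\tau$ is the fractional part of $2\pi/\tau$. For small $\tau$, this is within $4\delta$ of $K\delta$. Then run the schedule, call $N$ the index of its last step, and keep the metric $Q_m$ afterwards.

The operator $F_\tau$ differs from $F_0$ by a linear map of norm $\tau$, so $J_{Q_kF_\tau}\to J_{Q_kF_0}$ uniformly on bounded sets as $\tau\to0$. The length of the schedule does not depend on $\tau$. Hence the last two inequalities in \eqref{e:block} hold for small $\tau$. The first holds once $n_\tau\geq H$, because $J_F$ is nonexpansive and $\|J_F0\|\leq\delta$.

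We now assemble blocks $(\GG_j,F^j,N_j,(V_n^j)_n)$, $j\geq1$. Put $N_0=0$ and $\delta_j=2^{-j}/(N_{j-1}+1)$; the number $H_j>N_{j-1}+1$ is chosen below. On $\KK=\bigoplus_j\GG_j$, let $A$ and $V_n$ act blockwise as $F^j$ and $V_n^j$. Since $\|J_{F^j}0\|\leq\delta_j$, the resolvent $J_A$ is everywhere defined, so $A$ is maximally monotone.

Define $x_0=0$ and $x_{n+1}^i=J_{V_n^iF^i}x_n^i$, except that $x_{N_j+1}^i=0$ whenever $i<j$. Between two such resets, the distance from $x_n^i$ to a zero of $F^i$, in the norm of $(V_n^i)^{-1}$, does not increase. Hence $\|x_n^i\|\leq C_i$ for a constant $C_i$ that does not depend on the later blocks. By \eqref{e:block}, $x_n\in\KK$ and
\[
\|x_{N_j}\|\geq H_j\to+\infty,\qquad\|x_{N_j+1}\|\leq5\delta_j+\sum_{i>j}2^{-i}\to0.
\]

It remains to produce the resets by a small change of metric. For $n=N_j$, $j\geq1$, take $u\in Ax_{n+1}$ with $u^i=(V_n^i)^{-1}(x_n^i-x_{n+1}^i)$ for $i\geq j$ and $\|u^i\|=\delta_i$ for $i<j$. Put $h=x_n-x_{n+1}-V_nu$. Then
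\[
\|u\|\geq(H_j-5)/53\quad\text{and}\quad\|h\|\leq\sum_{i<j}(C_i+53).
\]
We choose $H_j$ so large that these bounds imply $\|h\|\leq2^{-j}\|u\|$. A multiple of a reflection, or of the identity, gives a self-adjoint operator $E_n$ with $E_nu=h$ and $\|E_n\|\leq2^{-j}$. For all other $n$, put $E_n=0$.

With $U_n=V_n+E_n$, we have $x_{n+1}=J_{U_nA}x_n$ for all $n$, and $\frac12\Id\preccurlyeq U_n\preccurlyeq54\Id$. Condition \eqref{e:metric} holds with $\eta_n=2\|E_n\|+2\|E_{n+1}\|$. Since $(x_n)$ is unbounded, Theorem~\ref{t:1}\ref{t:a} shows that $\zer A=\varnothing$.
\end{proof}

Example~\ref{ex:2} relies on variable metrics. For a constant metric in infinite dimension, with $v=0$ and no solution, Theorem~\ref{t:1}\ref{t:iii} gives $\|x_n\|\to+\infty$ along a set of density one. We do not know whether the whole sequence diverges in that case.

\section{Inconsistent composite inclusions involving Lipschitzian operators}
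\label{s:4}

The primal-dual results of \cite{CP} and \cite[Section~4]{Vu} rest on a range condition which says that the problem is solvable. Theorem~\ref{t:1} identifies what the same algorithm computes without it. We display one composite term; finitely many terms are covered by taking $\GG$ to be a direct sum.

\begin{problem}
\label{p:1}
Let $A_1\colon\HH\to2^\HH$ and $A_2\colon\GG\to2^\GG$ be maximally monotone, and let $L\colon\HH\to\GG$ be linear and bounded. Let $\nu>0$, and let $C\colon\HH\to\HH$ and $D^{-1}\colon\GG\to\GG$ be monotone and $\nu$-Lipschitzian. Write $A_2\,\square\,D=(A_2^{-1}+D^{-1})^{-1}$. Denote by $\mathcal S$ the set of data $(z,r)\in\HH\oplus\GG$ for which
\begin{equation}
\label{e:primal}
z\in A_1x+L^*\big((A_2\,\square\,D)(Lx-r)\big)+Cx
\end{equation}
has a solution $x\in\HH$. Given arbitrary data $(z,r)$, find the point $(\overline z,\overline r)$ of $\overline{\mathcal S}$ nearest to $(z,r)$.
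\end{problem}

\begin{corollary}
\label{c:2}
In Problem~\ref{p:1}, set $\beta=\nu+\|L\|$, and take $\varepsilon\in\left]0,1/(\beta+1)\right[$ and $\gamma_n\in[\varepsilon,(1-\varepsilon)/\beta]$. Iterate
\begin{equation}
\label{e:pd}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_{1,n}=x_{1,n}-\gamma_n(Cx_{1,n}+L^*x_{2,n}+a_{1,n})\\
y_{2,n}=x_{2,n}-\gamma_n(D^{-1}x_{2,n}-Lx_{1,n}+a_{2,n})\\
p_{1,n}=J_{\gamma_nA_1}(y_{1,n}+\gamma_nz)+b_{1,n}\\
p_{2,n}=J_{\gamma_nA_2^{-1}}(y_{2,n}-\gamma_nr)+b_{2,n}\\
q_{1,n}=p_{1,n}-\gamma_n(Cp_{1,n}+L^*p_{2,n}+c_{1,n})\\
q_{2,n}=p_{2,n}-\gamma_n(D^{-1}p_{2,n}-Lp_{1,n}+c_{2,n})\\
x_{i,n+1}=x_{i,n}-y_{i,n}+q_{i,n}\quad(i=1,2).
\end{array}
\right.
\end{equation}
Suppose that the starting point and the errors, viewed in $\HH\oplus\GG$, are adapted as in Section~\ref{s:3} and satisfy $(\mathrm N_1)$. Then $(\overline z,\overline r)$ is well defined and, with $t_n=\sum_{k<n}\gamma_k$,
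\[
x_{1,n}/t_n\to z-\overline z\quad\text{and}\quad x_{2,n}/t_n\to\overline r-r\quad\text{a.s.}
\]
If $(\mathrm N_0)$ holds, the spaces are finite-dimensional, and \eqref{e:primal} has no solution, then $\|x_{1,n}\|+\|x_{2,n}\|\to+\infty$ a.s.
\end{corollary}

\begin{proof}
As in \cite{CP}, define on $\KK=\HH\oplus\GG$
\[
A(x_1,x_2)=(-z+A_1x_1)\times(r+A_2^{-1}x_2),\qquad B(x_1,x_2)=(Cx_1+L^*x_2,\,D^{-1}x_2-Lx_1).
\]
Then $A$ is maximally monotone, $B$ is monotone and $\beta$-Lipschitzian, and \eqref{e:pd} is \eqref{e:algo} with $U_n\equiv\Id$. The inclusion $(z'-z,r-r')\in(A+B)(x_1,x_2)$ means that
\[
z'\in A_1x_1+L^*x_2+Cx_1\quad\text{and}\quad x_2\in(A_2\,\square\,D)(Lx_1-r').
\]
So $\ran(A+B)=\{(z'-z,r-r')\mid(z',r')\in\mathcal S\}$. Hence $\overline{\mathcal S}$ is nonempty and convex, and $v=(\overline z-z,r-\overline r)$. Apply Theorem~\ref{t:1}\ref{t:i} and \ref{t:c}.
\end{proof}

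For minimization problems, the two limits separately measure dual and primal infeasibility.

\begin{example}
Let $f\colon\HH\to\left]-\infty,+\infty\right]$ and $g\colon\GG\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous, and convex. Let $h\colon\HH\to\RR$ be convex with a $\nu$-Lipschitzian gradient. For the problem
\[
\underset{x\in\HH}{\text{minimize}}\ \ f(x)+h(x)-\scal{x}{z}+g(Lx-r),
\]
take $A_1=\partial f$, $A_2=\partial g$, $C=\nabla h$, and $D^{-1}=0$ in Corollary~\ref{c:2}. Then $\overline r$ is the projection of $r$ onto the closure of $L(\dom f)-\dom g$, and $\overline z$ is the projection of $z$ onto the closure of $\dom(f+h)^*+L^*(\dom g^*)$. In particular,
\[
\|x_{2,n}\|/t_n\to\inf\big\{\|Lx-r-y\|\;\big|\;x\in\dom f,\ y\in\dom g\big\}\quad\text{a.s.}
\]
\end{example}

\begin{proof}
Put $\Phi(x_1,x_2)=(f+h)(x_1)+g^*(x_2)$ and $T(x_1,x_2)=(L^*x_2,-Lx_1)$. Then $(z',r')\in\mathcal S$ if and only if $(z',-r')\in\ran(\partial\Phi+T)$. Moreover,
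\[
\dom\Phi^*+T(\dom\Phi)=\big(\dom(f+h)^*+L^*(\dom g^*)\big)\times\big(\dom g-L(\dom f)\big).
\]
This set contains $\ran(\partial\Phi+T)$, so it suffices to show that it lies in $\cran(\partial\Phi+T)$. We follow the argument of Br\'ezis and Haraux \cite{BH}; see \cite{JMV} for related range formulas.

Let $u\in\dom\Phi^*$, $x\in\dom\Phi$, and $\lambda>0$. By Lemma~\ref{l:1}, there is $x_\lambda$ such that
\[
u+Tx-\lambda(x_\lambda-x)\in(\partial\Phi+T)x_\lambda.
\]
Since $T$ is skew, the subgradient inequality gives
\[
\lambda\|x_\lambda-x\|^2\leq\Phi(x)-\Phi(x_\lambda)+\scal{u}{x_\lambda-x}\leq\Phi(x)+\Phi^*(u)-\scal{u}{x}.
\]
Hence $\lambda(x_\lambda-x)\to0$ as $\lambda\downarrow0$, and $u+Tx\in\cran(\partial\Phi+T)$.
\end{proof}

\end{document}
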